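\documentclass{amsart}
\usepackage{geometry}
\usepackage{amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{Fr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dep}{dep}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Assumption}[thm]{Assumption}

\begin{document}

\title[Nonlocal recovery of patch neighborhoods]{Nonlocal Recovery of Patch Neighborhoods: Self-Similarity Sets the Resolution of the Rotationally Invariant Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
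\maketitle

\begin{abstract}
We study how finely the \textit{rotationally invariant distance} (RID) between clean $q\times q$ patches can be recovered from one image with Gaussian noise of level $\sigma$. Lin, Minasian, Qi and Wu treated neighborhoods of radius larger than $\sigma q$, and no rule comparing only two patches can go below the order $\sigma\sqrt q$. We show that the rest of the image removes this barrier. A patch with $m$ mutually disjoint neighbors within RID $\rho$ is resolved to the order $\rho+\sigma(q^2\lambda/m)^{1/4}+\sigma\sqrt\lambda$, where $\lambda$ is a logarithmic factor. One procedure achieves this for all patches at once, with the best $m$ for each patch, and without any structural assumption on the image. A matching minimax lower bound is provided. For the Euclidean distance and for the rotations of the pixel grid, overlapping neighbors count as well, at the cost of a power of $\log q$. The procedure is not computationally efficient.
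\end{abstract}

\section{Introduction}

Patch-based filters are among the standard tools of image denoising. They restore a pixel by combining pixels whose surrounding patches resemble its own, and they have to judge this resemblance from the noisy image. This paper is about the accuracy with which that judgment can be made.

The nonlocal mean (NLM) of Buades, Coll and Morel \cite{BCM} compares patches in the Euclidean distance and averages their central pixels. The nonlocal Euclidean median (NLEM) \cite{CS} replaces the average by a median. Lin, Minasian, Qi and Wu \cite{LMQW} model the patch space as an $SO(2)$ bundle over a low dimensional manifold, and compare patches in the rotationally invariant distance (RID). Their main theorem \cite[Theorem 11]{LMQW} concerns two $q\times q$ patches, which may overlap, at noise level $\sigma$. If the clean RID is below $\epsilon$ and $\sigma q<\epsilon$, then the noisy RID is below $2\epsilon$, except with a probability bounded by a quantity of order $\sigma^2/\epsilon^2$. A companion estimate addresses the event that a clean RID above $2\epsilon$ stays above $\epsilon$. That estimate is proved for each fixed rotation and then asserted for the minimum over rotations, a step which calls for a uniform bound. We do not rely on it.

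Finer resolutions are known when the noises are independent. For a finite set of rotations, El Karoui and Wu \cite[Theorem 2.1]{EW} show that the squared noisy RID approximates the clean one up to a constant shift. For bounded signals, their bound corresponds to the radius $\sigma\sqrt q$ times a logarithmic factor. The same fourth root of the dimension appears in curve registration \cite{Collier} and in nearest neighbor search \cite{AAKK}. It can be lowered under a global model. Kannan, Shin and Woodruff \cite{KSW} replace the ambient dimension by that of a well conditioned subspace containing all the clean points; see \cite{HDK} for another projection method. The work closest to ours is by Even, Giraud and Verzelen \cite{EGV}. They consider $n$ independent points of $\RR^p$ whose means form balanced clusters, each made of about $m$ identical vectors. They prove that the threshold for exact clustering is a squared separation of order $\sigma^2(\log n+\sqrt{p\log n/m})$.

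The patches of an image do not fit these models. They share pixels, so their noises are dependent. They need not lie in a subspace or form separated clusters. Some of them recur many times, approximately and up to rotation, while others do not recur at all. A guarantee should therefore be stated patch by patch, and the well repeated patches should not pay for the isolated ones.

In this paper, we provide such a guarantee. Let $\rho_m(i)$ be the smallest clean RID within which the $i$-th patch has $m$ mutually disjoint neighbors, and set
\[
r_i=\min_{m\geq1}\Big\{\rho_m(i)+\sigma\Big(\frac{q^2\lambda}{m}\Big)^{1/4}+\sigma\sqrt\lambda\Big\},
\]
where $\lambda$ is the logarithmic factor in (\ref{eq:delta}). Theorem \ref{thm:main} shows that the clean RID of every pair $i,j$, overlapping or not, is recovered to within a constant times $r_i+r_j$. Taking $m=1$ already improves the radius of \cite{LMQW} from $\sigma q$ to $\sigma\sqrt q$, up to the logarithm. With enough neighbors, the radius falls to $\sigma\sqrt\lambda$, and no power of $q$ remains. Theorem \ref{thm:overlap} lets the neighbors themselves overlap, as they do in a search window, when the group is finite. Theorem \ref{thm:lower} shows that the dependence on $\rho_m$, $m$, $q$ and the logarithm is optimal in the minimax sense. It also shows that the noisy RID has to be abandoned, since no statistic of two patches alone goes below the order $\sigma\sqrt q$.

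The form of the term involving $m$ is that of \cite{EGV}. What is new here is that it is attainable at each individual patch of an arbitrary image, with unknown $m$, unknown rotations and shared noise. Several tools are borrowed. The main recursion mixes past posteriors, as in Bousquet and Warmuth \cite{BW} and in Newton's predictive recursion \cite{Newton}. The link between exponential weights and the NLM is discussed in \cite{DS}. We split the noise by data fission \cite{LDWR}, and adapt by Lepski's method \cite{Lepski}. The filters for overlapping neighbors combine a Whitney decomposition with the subset-sum cubes of additive combinatorics, and the use of filters that reproduce the signal follows the spirit of \cite{JN}. The lower bound uses the classical $\chi^2$ method for mixtures \cite{IS}.

The remaining sections are arranged as follows. In Section \ref{sec:model}, we fix the model. In Section \ref{sec:alg}, we describe the algorithm. In Section \ref{sec:theory}, we analyze it and prove the three theorems. Limitations are discussed in Section \ref{sec:conclusion}.

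\begin{table}[htbp]\caption{Main notation}
\begin{center}
\begin{tabular}{r c p{10cm}}
\toprule
$\|\cdot\|$, $\|\cdot\|_{\op}$, $\|\cdot\|_{\Fr}$ && Euclidean, operator and Frobenius norms\\
$u$, $I^{(\texttt{n})}$ && clean and noisy images of size $N\times N$\\
$\JJ$, $n$ && set of patch centers and its cardinality\\
$P_j=R_ju$ && clean patch of size $q\times q$ centered at $j$\\
$G$, $G_0$, $L$ && group of rotations, a finite subset of it, and $|G_0|$\\
$d_{ij}$, $\hat d_{ij}$ && clean RID and its estimate\\
$\rho_m(i)$, $r_i$ && radius holding $m$ disjoint neighbors, and resolution at $i$\\
$A$, $h_A$ && a stack of patches and its noise energy\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Mathematical Model}\label{sec:model}

Let $u\in\RR^{N\times N}$ be an arbitrary clean image. We observe
\[
I^{(\texttt{n})}=u+\sigma\xi,
\]
where $\xi$ has independent standard Gaussian entries and $\sigma>0$ is known. Fix an odd $q\geq3$. The \textit{window} of a pixel $j$ is the $q\times q$ square centered at $j$. Let $\JJ$ be a set of $n\geq2$ pixels whose windows lie in the image. It may consist of all such pixels, of a search window, or of a single pair. Write $R_j:\RR^{N\times N}\to\RR^{q^2}$ for the restriction to the window of $j$, and $P_j=R_ju$.

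\subsection{Rotations}
In \cite{LMQW}, the numerical rotation of a patch is idealized as an exact group action which preserves the law of the noise. A linear map with this property is orthogonal, so we work in the following setup.

\begin{Assumption}\label{ass}
The rotations form a compact group $G$ of orthogonal $q^2\times q^2$ matrices. We are given a subset $G_0\subset G$ with $L<\infty$ elements, containing $\Id$, such that every $O\in G$ admits $O'\in G_0$ with $\|OP_j-O'P_j\|\leq\sigma$ for all $j\in\JJ$.
\end{Assumption}

For a finite group we take $G_0=G$. This covers the trivial group, used in the NLM and the NLEM, and the four rotations of the pixel grid. A continuous orthogonal action $\theta\mapsto O_\theta$ of $SO(2)$ splits into planar rotations by integer multiples of $\theta$. If $\Lambda\geq1$ bounds these multiples in absolute value, then $\|O_\theta-O_{\theta'}\|_{\op}\leq\Lambda|\theta-\theta'|$. Hence $L=\lceil\pi\Lambda B/\sigma\rceil$ equally spaced angles suffice when all $\|P_j\|\leq B$. The normalization of the image in \cite{LMQW} gives $B=N$. For $SO(2)$, the number $L$ will enter only through its logarithm.

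\subsection{Neighborhoods}
The clean RID is the pseudometric
\[
d_{ij}:=\min_{O\in G}\|P_i-OP_j\|.
\]
Fix a failure probability $0<\alpha\leq1/2$, and for real $m>0$ put
\begin{equation}\label{eq:delta}
\lambda:=\log\frac{nqL}{\alpha},\qquad \delta_m:=\sigma\Big(\frac{q^2\lambda}{m}\Big)^{1/4}+\sigma\sqrt\lambda .
\end{equation}

\begin{defn}[Resolution of a patch]
For $i\in\JJ$ and an integer $m\geq1$, let $\rho_m(i)$ be the least $\rho$ for which there are $m$ pixels $j\in\JJ$ with pairwise disjoint windows and $d_{ij}\leq\rho$. Set $\rho_m(i)=\infty$ if there is no such $\rho$. The resolution at $i$ is
\[
r_i:=\min_{m\geq1}\{\rho_m(i)+\delta_m\}.
\]
\end{defn}

Since $\rho_1(i)=0$, we always have $r_i\leq\delta_1$.

\section{Nonlocal Neighborhood Search Algorithm}\label{sec:alg}

The plan is to replace each patch by an average of many rotated patches, and then compare the averages. A direct search for the best matching average would overfit, because there are exponentially many candidates. We first let all patches of the image build a prior on the candidates. Each patch then chooses one candidate with the help of this prior.

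After dividing the image by $2\sigma$, we assume $\sigma=1/2$ in this section and in Section \ref{sec:learn}. Let $(H_{ab})_{a,b=1}^4$ be a Hadamard matrix whose first column consists of ones, and draw independent standard Gaussian images $\xi_2,\xi_3,\xi_4$. The rows of $H$ are orthogonal, so
\begin{equation}\label{eq:copies}
Y_a:=I^{(\texttt{n})}+\tfrac12\sum_{b=2}^4H_{ab}\xi_b,\qquad a=1,\ldots,4,
\end{equation}
are four independent images with law $\mathcal N(u,\Id)$.

\subsection{Stacks of patches}
Let $\FF$ be a finite set of $q^2\times q^2$ matrices, called filters, which contains $\Id$ and whose members satisfy $\|F\|_{\op}\leq3$. Until Section \ref{sec:overlap}, the reader may take $\FF=\{\Id\}$. Put $\nu:=\lambda+\log|\FF|$. Since $n\geq2$, $q\geq3$ and $\alpha\leq1/2$,
\begin{equation}\label{eq:count}
nL|\FF|\leq e^\nu/6,\qquad nqL\leq e^\nu/2,\qquad e^{-\nu}\leq\alpha/6,\qquad \nu\geq\lambda>1.
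\end{equation}

\begin{defn}[Stack]
A stack $A$ is a nonempty set of triples $(j,O,F)\in\JJ\times G_0\times\FF$ with pairwise disjoint windows. We write $|A|$ for the number of triples, and use the same letter for the linear map
\[
A=\frac1{|A|}\sum_{(j,O,F)\in A}OFR_j .
\]
\end{defn}

The windows are disjoint, so $AA^T=|A|^{-2}\sum OFF^TO^T$. Thus
\begin{equation}\label{eq:stack}
\|AA^T\|_{\op}\leq\frac9{|A|},\qquad h_A:=\tr(AA^T)=\frac1{|A|^2}\sum_{(j,O,F)\in A}\|F\|_{\Fr}^2 .
\end{equation}
We sort the stacks into \textit{levels} $t=0,\ldots,t_{\max}$, where $t_{\max}=\lceil\log_4q\rceil$, by setting
\[
\omega_t:=2^t\sqrt\nu,\qquad \beta_t:=4^{-t-1},\qquad \mathcal A_t:=\{A:\ h_A\nu\leq\omega_t^4\}.
\]
Levels with $\mathcal A_t=\emptyset$ are discarded. There are at most $q$ levels, and the last one contains every stack $\{(i,\Id,\Id)\}$. For a positive measure $\pi$ on $\mathcal A_t$ and $y\in\RR^{q^2}$, define the probability measure $U_y\pi$ on $\mathcal A_t$ by
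\begin{equation}\label{eq:update}
U_y\pi(A)\ \propto\ \pi(A)\exp\big\{-\beta_t\big(\|y-AY_1\|^2-h_A\big)\big\}.
\end{equation}
Two stacks are compared by the bias corrected distance
\[
\Delta(A,A',O):=\big(\|(A-OA')Y_4\|^2-\|A-OA'\|_{\Fr}^2\big)_+^{1/2}.
\]

\subsection{Handling the overlap}
Partition $\ZZ^2$ into a grid of $q\times q$ \textit{cells}, and give each cell one of four colors according to the parities of its two grid indices. Two pixels in the same cell have overlapping windows. Two pixels in different cells of the same color have disjoint windows. The procedure, stated as Algorithm \ref{alg}, treats all patches of a cell in parallel, and the cells of one color in sequence.

\begin{algorithm}[h]
\begin{algorithmic}
\STATE \textbf{Input:} $I^{(\texttt{n})}$, $\sigma$, $q$, $\JJ$, $G_0$, $\FF$, $\alpha$.
\STATE \textbf{Output:} distances $\hat d_{ij}$ and rotations $\hat O_{ij}$ for $i,j\in\JJ$.
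\STATE[Step 1] Form $Y_1,\ldots,Y_4$ by (\ref{eq:copies}).
\STATE[Step 2] For each level $t$ and each color, start from the measure $\pi_0(A)=e^{-|A|\nu}$ on $\mathcal A_t$. Visit the cells $b=1,2,\ldots$ of this color that meet $\JJ$, in a fixed order, and set
\[
\pi_b=\pi_{b-1}+\sum_{j\in\JJ\text{ in cell }b}\ \sum_{O\in G_0}U_{OR_jY_2}\pi_{b-1}.
\]
Let $\Pi_t$ be the sum of the four final measures.
\STATE[Step 3] For each $i$ and $t$, draw a stack $\hat A_t(i)$ from $U_{R_iY_3}\Pi_t$.
\STATE[Step 4] For each $i$, let $\hat t(i)$ be the smallest level $t$ such that $\Delta(\hat A_t(i),\hat A_{t'}(i),\Id)\leq470\,\omega_{t'}$ for all levels $t'>t$. Put $\hat A(i)=\hat A_{\hat t(i)}(i)$.
\STATE[Step 5] Let $\hat d_{ij}$ be the minimum of $\Delta(\hat A(i),\hat A(j),O)$ over $O\in G_0$, and let $\hat O_{ij}$ be a minimizer.
\end{algorithmic}
\caption{Nonlocal neighborhood search.}\label{alg}
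\end{algorithm}

By (\ref{eq:count}), there are at most $(e^\nu/6)^m$ stacks of size $m$, so $\pi_0$ has mass at most one. Each pair $(j,O)$ adds mass one. Therefore
\begin{equation}\label{eq:mass}
\Pi_t(\mathcal A_t)\leq4+nL\leq e^\nu .
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

The analysis has four parts. We first show that the algorithm learns a good stack for every patch. We then deduce the recovery of neighborhoods, extend it to overlapping neighbors, and prove that it is optimal. Probabilities refer to both the noise and the random draws of the algorithm.

\subsection{Learning good stacks}\label{sec:learn}

We begin with a standard estimate.

\begin{lem}\label{lem:quad}
Let $Z\sim\mathcal N(0,\Sigma)$ with $\|\Sigma\|_{\op}\leq\tau$ and $\tr\Sigma\leq h$. For a fixed vector $v$ and $s>0$, put
\[
Q=\|v+Z\|^2-\tr\Sigma,\qquad a=\sqrt{2\tau s},\qquad b=2\sqrt{\tau hs}+2\tau s.
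\]
With probability at least $1-4e^{-s}$,
\[
\big|Q-\|v\|^2\big|\leq2a\|v\|+b\qquad\mbox{and}\qquad\big|Q_+^{1/2}-\|v\|\big|\leq2a+\sqrt b .
\]
\end{lem}

\begin{proof}
By \cite[Lemma 1]{LM}, $|\|Z\|^2-\tr\Sigma|\leq2\sqrt{s\tr\Sigma^2}+2s\|\Sigma\|_{\op}$ except with probability $2e^{-s}$. This bound is at most $b$. The Gaussian tail bound gives $|\langle v,Z\rangle|\leq a\|v\|$ except with probability $2e^{-s}$, and the first claim follows. With $c=2a+\sqrt b$, it implies $Q\leq(\|v\|+c)^2$. When $\|v\|\geq c$, it also implies $Q\geq\|v\|^2-c\|v\|\geq(\|v\|-c)^2$. This proves the second claim.
\end{proof}

Next, we control the weights in (\ref{eq:update}). For $y=x+\zeta$, we have $U_y\pi(A)=\pi(A)w_A/\sum_{A'}\pi(A')w_{A'}$, where
\[
w_A:=\exp\big\{-\beta_t\big(\|x+\zeta-AY_1\|^2-h_A-\|\zeta\|^2\big)\big\}.
\]

\begin{lem}\label{lem:weights}
There is an event $E$, depending only on $Y_1$ and of probability at least $1-e^{-\nu}$, on which the following holds. For every level $t$, every $A\in\mathcal A_t$, and every $x=OP_j$ with $j\in\JJ$ and $O\in G_0$, the expectations over an independent $\zeta\sim\mathcal N(0,\Id)$ satisfy
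\begin{align}
\EE_\zeta\,w_A&\leq\exp\big\{45\nu-\tfrac14\beta_t\|Au-x\|^2\big\},\label{eq:w+}\\
\EE_\zeta\,w_A^{-1}&\leq\exp\big\{67\nu+\tfrac94\beta_t\|Au-x\|^2\big\}.\label{eq:w-}
\end{align}
\end{lem}

\begin{proof}
Write $f=\|Au-x\|$ and $g=\|AY_1-x\|^2-h_A$. By (\ref{eq:stack}), Lemma \ref{lem:quad} applies with $\tau=9/|A|$, $h=h_A$ and $s=3|A|\nu$, so that $\tau s=27\nu$. Using $2af\leq f^2/2+2a^2$, we obtain
\begin{equation}\label{eq:g}
|g-f^2|\leq\tfrac12f^2+162\nu+11\sqrt{h_A\nu}.
\end{equation}
Let $E$ be the event that (\ref{eq:g}) holds for all stacks $A$ and all $x=OP_j$. By (\ref{eq:count}), its complement has probability at most $\sum_{m\geq1}4nL(e^\nu/6)^me^{-3m\nu}\leq e^{-\nu}$.

Now let $A\in\mathcal A_t$ and $\beta=\beta_t\leq1/4$. Since $\beta\omega_t^2=\nu/4$ and $\max\{\nu,\sqrt{h_A\nu}\}\leq\omega_t^2$, on $E$ we have
\[
\tfrac12\beta f^2-44\nu\leq\beta g\leq\tfrac32\beta f^2+44\nu,\qquad 2\beta^2h_A\leq\nu/8 .
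\]
Moreover, $\log w_A=2\beta\langle\zeta,AY_1-x\rangle-\beta g$ and $\|AY_1-x\|^2=g+h_A$. Hence
\[
\log\EE_\zeta w_A=-(1-2\beta)\beta g+2\beta^2h_A,\qquad\log\EE_\zeta w_A^{-1}=(1+2\beta)\beta g+2\beta^2h_A .
\]
The claims follow from $1/2\leq1-2\beta\leq1$ and $1+2\beta\leq3/2$.
\end{proof}

We measure how well a stack represents the $i$-th patch by
\[
\rho(A,i):=\max_{(j,O,F)\in A}\max\big\{\|OP_j-P_i\|,\ \|OFP_j-P_i\|\big\}.
\]
By convexity, $\|Au-P_i\|\leq\rho(A,i)$. Call a level $t$ \textit{good for $i$} if some $A\in\mathcal A_t$ has $\rho(A,i)\leq\omega_t$. The last level is good for every $i$, and a level above a good one is good.

\begin{prop}\label{prop:learn}
With probability at least $1-3e^{-\nu}$, for every $i\in\JJ$ and every level $t$ good for $i$,
\[
\|\hat A_t(i)u-P_i\|\leq210\,\omega_t .
\]
\end{prop}

\begin{rmk}
The mechanism is the following. A good stack of size $m$ starts with weight $e^{-m\nu}$, but it has $m$ members, and each of them is visited in Step 2. As long as little mass lies near $P_i$, each such visit multiplies the weight of the stack by a large power of $e^\nu$. The total mass is bounded, so mass must accumulate near $P_i$. Weights never decrease, so the other patches cannot undo this, whatever they are.
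\end{rmk}

\begin{proof}
Condition on $Y_1$ and assume that $E$ holds. Fix $i$ and a level $t$ good for $i$, and write $\beta=\beta_t$, $\omega=\omega_t$, $\Pi=\Pi_t$. Choose a nonrandom $A^*\in\mathcal A_t$ with $\rho(A^*,i)\leq\omega$, and let $m=|A^*|$. For a measure $\pi$ on $\mathcal A_t$, define
\[
f_A:=\|Au-P_i\|,\qquad\Psi(\pi):=\sum_A\pi(A)e^{-\beta f_A^2/8}.
\]

\textit{Mass accumulates near $P_i$.} Some color carries $k\geq m/4$ of the triples of $A^*$. They lie in distinct cells, because their windows are disjoint. Let $(j,O,F)$ be one of them, lying in the cell $b$. Then $OR_jY_2=x+\zeta$, where $x=OP_j$ and $\zeta\sim\mathcal N(0,\Id)$. The measure $\pi_{b-1}$ of this color depends on $Y_2$ only through the windows centered in earlier cells of the same color. It is therefore independent of $\zeta$.

We have $\|x-P_i\|\leq\omega$. Hence $\|A^*u-x\|\leq2\omega$, and $\|Au-x\|^2\geq f_A^2/2-\omega^2$ for every $A$. With $\beta\omega^2=\nu/4$, Lemma \ref{lem:weights} gives
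\[
\EE_\zeta\,w_{A^*}^{-1}\leq e^{70\nu},\qquad\EE_\zeta\sum_A\pi_{b-1}(A)w_A\leq e^{46\nu}\Psi(\pi_{b-1}).
\]
By Markov's inequality, except with probability $2e^{-3\nu}$, we have $w_{A^*}\geq e^{-73\nu}$ and $\sum_A\pi_{b-1}(A)w_A\leq e^{49\nu}\Psi(\pi_{b-1})$. Since $\Psi(\pi_{b-1})\leq\Psi(\Pi)$, it follows that
\begin{equation}\label{eq:growth}
\pi_b(A^*)\geq U_{x+\zeta}\pi_{b-1}(A^*)\geq\pi_{b-1}(A^*)\,\frac{e^{-122\nu}}{\Psi(\Pi)} .
\end{equation}
Except with probability $2ne^{-3\nu}$, inequality (\ref{eq:growth}) holds in all the $k$ cells. The weight of $A^*$ does not decrease in the other cells. By (\ref{eq:mass}),
\[
e^\nu\geq\Pi(A^*)\geq e^{-m\nu}\Big(\frac{e^{-122\nu}}{\Psi(\Pi)}\Big)^k .
\]
As $(m+1)/k\leq5$, we conclude that
\begin{equation}\label{eq:psi}
\Psi(\Pi)\geq e^{-127\nu}.
\end{equation}

\textit{The draw lands near $P_i$.} Condition also on $Y_2$, and assume (\ref{eq:psi}). Let $\mathcal G=\{A\in\mathcal A_t:\beta f_A^2/8\leq129\nu\}$. By (\ref{eq:mass}), the stacks outside $\mathcal G$ contribute at most $e^{-128\nu}$ to $\Psi(\Pi)$. Thus $\Pi(\mathcal G)\geq e^{-127\nu}-e^{-128\nu}\geq e^{-128\nu}$.

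Now take $x=P_i$ and $\zeta=R_iY_3-P_i$, which is independent of $\Pi$. For $A\in\mathcal G$, inequality (\ref{eq:w-}) gives $\EE_\zeta w_A^{-1}\leq e^{(67+18\cdot129)\nu}=e^{2389\nu}$. By the Cauchy--Schwarz and Markov inequalities, except with probability $e^{-3\nu}$,
\[
\sum_A\Pi(A)w_A\geq\frac{\Pi(\mathcal G)^2}{\sum_{A\in\mathcal G}\Pi(A)w_A^{-1}}\geq\Pi(\mathcal G)e^{-2392\nu}\geq e^{-2520\nu}.
\]
If $f_A>210\,\omega$, then $\beta f_A^2/4>2756\nu$. By (\ref{eq:w+}), (\ref{eq:mass}) and Markov's inequality, except with probability $e^{-3\nu}$,
\[
\sum_{A:\,f_A>210\omega}\Pi(A)w_A\leq e^{(45-2756+1+3)\nu}=e^{-2707\nu}.
\]
On these two events, Step 3 draws a stack with $f_A>210\,\omega$ with probability at most $e^{-187\nu}\leq e^{-3\nu}$.

There are at most $nq$ pairs $(i,t)$. Including the complement of $E$, the total failure probability is at most $e^{-\nu}+nq(2n+3)e^{-3\nu}\leq3e^{-\nu}$, by (\ref{eq:count}).
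\end{proof}

It remains to choose the level. The next statement is invariant under scaling, and we write it for general $\sigma$, with $\Delta$ expressed in the original units.

\begin{prop}\label{prop:oracle}
Let $\bar r_i:=\min_A\{\rho(A,i)+\sigma(h_A\nu)^{1/4}+\sigma\sqrt\nu\}$, where $A$ ranges over all stacks. With probability at least $1-\alpha$, for all $i,j\in\JJ$ and $O\in G_0$,
\[
\Big|\Delta(\hat A(i),\hat A(j),O)-\|P_i-OP_j\|\Big|\leq3120\,(\bar r_i+\bar r_j).
\]
\end{prop}

\begin{proof}
Take $\sigma=1/2$. The stacks drawn in Step 3 are independent of $Y_4$, and we condition on them. Let $A=\hat A_t(i)$, $A'=\hat A_{t'}(j)$, $O\in G_0$ and $\omega=\max\{\omega_t,\omega_{t'}\}$. Whether or not the windows of $A$ meet those of $A'$, the vector $(A-OA')Y_4$ is Gaussian with covariance $\Sigma=(A-OA')(A-OA')^T$, and
\[
\|\Sigma\|_{\op}\leq36,\qquad\tr\Sigma=\|A-OA'\|_{\Fr}^2\leq2h_A+2h_{A'}\leq4\omega^4/\nu .
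\]
Apply Lemma \ref{lem:quad} with $s=3\nu$. Then $a\leq15\omega$ and $b\leq258\omega^2$, so that
\begin{equation}\label{eq:eval}
\Big|\Delta(A,A',O)-\|Au-OA'u\|\Big|\leq50\,\omega .
\end{equation}
There are at most $(nq)^2L\leq e^{2\nu}/4$ choices of $(i,t,j,t',O)$, so (\ref{eq:eval}) holds for all of them except with probability $e^{-\nu}$. Assume this and the conclusion of Proposition \ref{prop:learn}. The probability excluded is at most $4e^{-\nu}\leq\alpha$.

Let $t_i$ be the smallest level good for $i$. For $t'>t_i$,
\[
\Delta(\hat A_{t_i}(i),\hat A_{t'}(i),\Id)\leq210\,\omega_{t_i}+210\,\omega_{t'}+50\,\omega_{t'}\leq470\,\omega_{t'} .
\]
Hence $\hat t(i)\leq t_i$. If $\hat t(i)<t_i$, the test of Step 4 with $t'=t_i$ and (\ref{eq:eval}) give $\|\hat A(i)u-\hat A_{t_i}(i)u\|\leq520\,\omega_{t_i}$. In either case, $\|\hat A(i)u-P_i\|\leq730\,\omega_{t_i}$. Using (\ref{eq:eval}) again, the error in the statement is at most $780(\omega_{t_i}+\omega_{t_j})$.

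Finally, take any stack $A$ and put $\kappa=\max\{\rho(A,i),(h_A\nu)^{1/4},\sqrt\nu\}\geq\omega_0$. If $\kappa\leq\omega_{t_{\max}}$, the first $t$ with $\omega_t\geq\kappa$ is good for $i$ and has $\omega_t\leq2\kappa$. Otherwise $\omega_{t_i}\leq\omega_{t_{\max}}<\kappa$. Thus $\omega_{t_i}\leq2\kappa$, and minimizing over $A$ gives $\omega_{t_i}\leq4\bar r_i$.
\end{proof}

\subsection{Finding neighborhoods at the local resolution}

We can now state the main result.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Under Assumption \ref{ass}, run Algorithm \ref{alg} with $\FF=\{\Id\}$. With probability at least $1-\alpha$, simultaneously for all $i,j\in\JJ$,
\begin{equation}\label{eq:main}
|\hat d_{ij}-d_{ij}|\leq C(r_i+r_j)\qquad\mbox{and}\qquad\|P_i-\hat O_{ij}P_j\|\leq d_{ij}+C(r_i+r_j).
\end{equation}
On this event, for every $\epsilon\geq2C(r_i+r_j)$,
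\begin{equation}\label{eq:class}
d_{ij}<\epsilon\ \Longrightarrow\ \hat d_{ij}<\tfrac32\epsilon,\qquad\qquad d_{ij}>2\epsilon\ \Longrightarrow\ \hat d_{ij}>\tfrac32\epsilon .
\end{equation}
\end{thm}

\begin{rmk}
The algorithm is given neither $\rho_m(i)$ nor the best $m$. If the $i$-th patch has at least $q^2/\lambda$ disjoint neighbors within $\sigma\sqrt\lambda$, then $r_i\leq3\sigma\sqrt\lambda$, whatever the rest of the image looks like. A single threshold in (\ref{eq:class}) separates near pairs from far pairs, whereas the two conclusions of \cite[Theorem 11]{LMQW} can hold together. For disjoint windows, the trivial group and clusters of at least $m$ identical patches, (\ref{eq:class}) gives the exact recovery threshold of \cite{EGV}, with $\lambda$ in place of $\log n$.
\end{rmk}

\begin{proof}
Here $\nu=\lambda$. Fix $i$ and $m$ with $\rho_m(i)<\infty$, and take $m$ pixels $j$ as in the definition of $\rho_m(i)$. By Assumption \ref{ass}, each of them admits $O\in G_0$ with $\|OP_j-P_i\|\leq\rho_m(i)+\sigma$. The triples $(j,O,\Id)$ form a stack $A$ with $\rho(A,i)\leq\rho_m(i)+\sigma$ and $h_A=q^2/m$. Since $\sigma\leq\delta_m$, we obtain $\bar r_i\leq2r_i$.

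By Assumption \ref{ass} again, $\min_{O\in G_0}\|P_i-OP_j\|$ lies in $[d_{ij},d_{ij}+\sigma]$. Put $\eta=6240(r_i+r_j)$. On the event of Proposition \ref{prop:oracle}, we get $|\hat d_{ij}-d_{ij}|\leq\eta+\sigma$ and
\[
\|P_i-\hat O_{ij}P_j\|\leq\hat d_{ij}+\eta\leq d_{ij}+2\eta+\sigma .
\]
As $\sigma\leq r_i$, this proves (\ref{eq:main}), and (\ref{eq:class}) follows.
\end{proof}

We record two consequences. The first is in the setting of \cite[Theorem 11]{LMQW}.

\begin{cor}
There is an absolute constant $c>0$ such that, for any two patches, overlapping or not, and any $\epsilon>0$, there is an estimate $\hat d_{ij}$ using these two patches only with
\[
\Pr\Big(|\hat d_{ij}-d_{ij}|>\frac\epsilon2\Big)\leq4qL\exp\Big(-c\min\Big\{\frac{\epsilon^2}{\sigma^2},\frac{\epsilon^4}{\sigma^4q^2}\Big\}\Big).
\]
\end{cor}

\begin{proof}
Take $\JJ=\{i,j\}$, $\lambda=c\min\{\epsilon^2/\sigma^2,\epsilon^4/(\sigma^4q^2)\}$ and $\alpha=2qLe^{-\lambda}$. If $\alpha>1/2$, the claimed bound exceeds one. Otherwise Theorem \ref{thm:main} applies, and $C(r_i+r_j)\leq2C\delta_1\leq2C(c^{1/4}+c^{1/2})\epsilon\leq\epsilon/2$ for small $c$.
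\end{proof}

In the regime $\sigma q<\epsilon$ of \cite{LMQW}, this bound is $4qLe^{-c\epsilon^2/\sigma^2}$, in place of the order $\sigma^2/\epsilon^2$. The second consequence shows what the bundle model provides.

\begin{cor}
Suppose that the clean patches are covered by $K$ balls of RID radius $\epsilon$, and let $0<\gamma<1$. Then all but at most $\gamma n$ of the pixels $i\in\JJ$ satisfy
\[
r_i\leq2\epsilon+\sigma q\Big(\frac{K\lambda}{\gamma n}\Big)^{1/4}+\sigma\sqrt\lambda .
\]
\end{cor}

\begin{proof}
Assign each pixel to a ball containing its patch, and discard the balls with fewer than $\gamma n/K$ pixels. In each remaining ball, at least $\gamma n/(Kq^2)$ pixels are congruent modulo $q\ZZ^2$. Their windows are pairwise disjoint, and their patches are within RID $2\epsilon$ of every patch in the ball.
\end{proof}

If the base manifold has dimension $d_0$, in the sense that $K\leq K_0\epsilon^{-d_0}$ for $\epsilon\leq1$, we may take
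\[
\epsilon=\Big(\frac{K_0\sigma^4q^4\lambda}{\gamma n}\Big)^{1/(d_0+4)}
\]
whenever this is at most one. The bound becomes $r_i\leq3\epsilon+\sigma\sqrt\lambda$. The resolution thus improves with the size of the image, at a rate set by the dimension of the base and not by that of the total space.

\subsection{Overlapping neighbors}\label{sec:overlap}

Neighbors in a small search window usually overlap, and so do neighbors along an edge. Overlapping neighbors share their noise, so they cannot serve as separate steps in (\ref{eq:growth}). However, they reveal approximate periods of the patch. We show that a few of these periods generate a filter that removes almost as much noise as the average over all the neighbors.

Index the entries of a patch by $W=\{1,\ldots,q\}^2$, and put $\ell=\lceil2\log_2q\rceil$. For $x\in\ZZ$, let $\dep(x)=\min\{x,q+1-x\}$. This function is $1$-Lipschitz, and it is positive exactly on $\{1,\ldots,q\}$. For each $s\in\{1,2,4,\ldots\}$ with $s\leq(q+1)/2$, let $J_s=\{x:s\leq\dep(x)<2s\}$, so that $|J_s|\leq2s$. The \textit{regions} $\Omega=J_{s_1}\times J_{s_2}$ partition $W$, and there are at most $\ell^2$ of them.

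\begin{defn}[Cube filter]
For each region $\Omega=J_{s_1}\times J_{s_2}$, choose $z_1,\ldots,z_\ell\in\ZZ^2$ whose $p$-th coordinates are at most $s_p/(2\ell)$ in absolute value, for $p=1,2$. The associated cube filter is
\[
(FP)(a):=2^{-\ell}\sum_{\eta\in\{0,1\}^\ell}P\Big(a+\sum_{l=1}^\ell\eta_lz_l\Big),\qquad a\in\Omega .
\]
The set of all cube filters is denoted by $\FF_{\mathrm{cube}}$.
\end{defn}

\begin{lem}\label{lem:cube}
The cube filters are well defined, include $\Id$, and have operator norm at most $3$. Also, $\log|\FF_{\mathrm{cube}}|\leq\ell^4$. Let $S\subset\JJ$ consist of $k$ pixels of one cell, with $\|P_v-P_{v'}\|\leq2\rho$ for all $v,v'\in S$, and let $j\in S$. Then some $F\in\FF_{\mathrm{cube}}$ satisfies
\[
\|FP_j-P_j\|\leq4\ell^2\rho\qquad\mbox{and}\qquad\|F\|_{\Fr}^2\leq128\,\ell^4q^2/k .
\]
\end{lem}

\begin{proof}
If $x\in J_s$ and $|y|\leq s/2$, then $s/2\leq\dep(x+y)<5s/2$. Hence all the points $a+\sum_l\eta_lz_l$ lie in $W$. The same inequalities show that a given coordinate is reached from at most three values of $s$, so a given point is reached from at most nine regions. Each region contributes at most one to a column sum of $F$. Thus $F$ has nonnegative entries, row sums $1$ and column sums at most $9$, and Schur's test gives $\|F\|_{\op}\leq3$. Taking all $z_l=0$ gives $\Id$. A filter is determined by at most $\ell^3$ vectors, each with at most $q^2\leq2^\ell$ possible values, which bounds $|\FF_{\mathrm{cube}}|$.

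Let $z=v-v'$ with $v,v'\in S$. When $a$ and $a+z$ lie in $W$, the entries $P_v(a)$ and $P_{v'}(a+z)$ are the same pixel of $u$. Therefore
\[
P_j(a+z)-P_j(a)=(P_j-P_{v'})(a+z)+(P_v-P_j)(a),
\]
and
\begin{equation}\label{eq:period}
\Big(\sum_{a\in W\cap(W-z)}|P_j(a+z)-P_j(a)|^2\Big)^{1/2}\leq4\rho .
\end{equation}

Fix a region $\Omega=J_{s_1}\times J_{s_2}$. Cut the cell into boxes with sides at most $\lfloor s_p/(2\ell)\rfloor+1$, using at most $4\ell q/s_p$ intervals in the direction $p$. One box contains a set $S'\subset S$ of $k'\geq ks_1s_2/(16\ell^2q^2)$ pixels. Fix $v_0\in S'$. All the $k'$ vectors of $S'-v_0$ are admissible for $\Omega$, and they satisfy (\ref{eq:period}).

We choose $z_1,\ldots,z_\ell$ among them greedily. Let $\mu_0$ be the unit mass at $0\in\ZZ^2$, and let $\mu_l=\frac12(\mu_{l-1}+\mu_{l-1}(\cdot-z_l))$. The numbers $\langle\mu_{l-1},\mu_{l-1}(\cdot-z)\rangle$ are nonnegative and sum to one over $z\in\ZZ^2$. Choose $z_l\in S'-v_0$ for which this number is at most $1/k'$. Then $\|\mu_l\|^2\leq\frac12\|\mu_{l-1}\|^2+\frac1{2k'}$, and hence
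\[
\|\mu_\ell\|^2\leq2^{-\ell}+1/k'\leq2/k',
\]
since $k'\leq q^2\leq2^\ell$. The rows of $F$ indexed by $\Omega$ are translates of $\mu_\ell$. They contribute at most $4s_1s_2\cdot2/k'\leq128\ell^2q^2/k$ to $\|F\|_{\Fr}^2$.

For each $\eta$, we pass from $a$ to $a+\sum_l\eta_lz_l$ in at most $\ell$ steps inside $W$, and apply (\ref{eq:period}) at each step. This shows that the restriction of $FP_j-P_j$ to $\Omega$ has norm at most $4\ell\rho$. Summing the squares over at most $\ell^2$ regions finishes the proof.
\end{proof}

Let $\rho^*_M(i)$ be the $M$-th smallest of the numbers $d_{ij}$, $j\in\JJ$, counted with multiplicity. This is the usual nearest neighbor radius, with no condition on the windows.

\begin{thm}\label{thm:overlap}
Let $G=G_0$ be a finite group of order $L$, and put
\[
r_i^*:=\min_{1\leq M\leq n}\{\rho^*_M(i)+\delta_{M/L}\}.
\]
Run Algorithm \ref{alg} with $\FF=\FF_{\mathrm{cube}}$. With probability at least $1-\alpha$, the conclusions (\ref{eq:main}) and (\ref{eq:class}) hold for all $i,j\in\JJ$, with $r_i$ replaced by $(\log q)^{9/4}r_i^*$ and with another absolute constant $C$.
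\end{thm}

\begin{rmk}
We have $L=1$ for the distance used in the NLM and the NLEM, and $L=4$ for the rotations of the grid. In these cases, $M$ arbitrary neighbors are as useful as $M$ disjoint ones, up to the factor $(\log q)^{9/4}$. Note that $M$ neighbors may contain only about $M/q^2$ disjoint ones.
\end{rmk}

\begin{proof}
Fix $i$ and $M$, and write $\rho=\rho_M^*(i)$. Among $M$ pixels $j$ with $d_{ij}\leq\rho$, at least $M/(4L)$ have the same color and satisfy $\|OP_j-P_i\|\leq\rho$ for the same $O$. Keep only those. Sort the cells that contain them according to the interval $[k,2k)$, $k\in\{1,2,\ldots,2^\ell\}$, in which their number falls. There are at most $2\ell$ classes. Hence, for some $k$, there are $m$ cells of one color, each containing at least $k$ of the kept pixels, with
\[
mk\geq\frac M{16L\ell}.
\]
In each of these cells, take a set $S$ of $k$ kept pixels and some $j\in S$. The patches indexed by $S$ are within $\rho$ of $O^{-1}P_i$, so Lemma \ref{lem:cube} provides a filter $F$. The $m$ triples $(j,O,F)$ form a stack $A$. By (\ref{eq:stack}),
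\[
\rho(A,i)\leq5\ell^2\rho,\qquad h_A\leq\frac{128\ell^4q^2}{mk}\leq\frac{2048\,\ell^5Lq^2}M .
\]
Moreover, $\nu\leq\lambda+\ell^4\leq2\ell^4\lambda$. It follows that $\bar r_i\leq8\ell^{9/4}(\rho+\delta_{M/L})$. Since $\ell\leq4\log q$, the claim follows from Proposition \ref{prop:oracle}, as in the proof of Theorem \ref{thm:main}.
\end{proof}

\subsection{Optimality of the resolution}

Let $\JJ$ now contain all pixels whose windows lie in the image. Denote by $\mathcal I(m,\rho)$ the class of images with $\rho_m(i)\leq\rho$ and $\|P_i\|\leq\sigma N$ for all $i\in\JJ$. A \textit{rule} is a possibly randomized function of the noisy image that labels each pair of patches as near or far. It \textit{fails at radius $\epsilon$} if it labels far some pair with $d_{ij}=0$, or labels near some pair with $d_{ij}\geq\epsilon$.

\begin{thm}\label{thm:lower}
Let $G$ be any compact group of orthogonal matrices, $T=\lfloor N/(3q)\rfloor^2$, $1\leq m\leq T/4$ and $\rho\geq0$. Put
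\[
\lambda_0=\tfrac12\log\frac T2,\qquad\kappa_m=\sigma\max\Big\{\lambda_0,\ \frac12\Big(\frac{q^2\lambda_0}m\Big)^{1/2}\Big\}^{1/2},\qquad\epsilon_*=\max\big\{\kappa_m,\min\{\rho,\kappa_1\}\big\}.
\]
For every rule, there is an image in $\mathcal I(m,\rho)$ on which it fails at radius $\epsilon_*$ with probability at least $1/4$. If the label of each pair depends only on the two noisy patches, the same holds at radius $\sigma\sqrt q$, already on $\mathcal I(m,0)$.
\end{thm}

\begin{rmk}
Suppose that $q\leq N^{1-b}$ for a fixed $b>0$ and that $N$ is large. Let $G$ be the trivial group, the group of grid rotations, or an action of $SO(2)$ with $\Lambda\leq N$, and take $\alpha=1/N$. Then $\lambda$ and $\lambda_0$ are both of order $\log N$. On $\mathcal I(m,\rho)$, we have $r_i\leq\min\{\rho+\delta_m,\delta_1\}$, and $\epsilon_*$ is of this order. Theorems \ref{thm:main} and \ref{thm:lower} thus show that the smallest radius at which all neighborhoods can be recovered is
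\[
\min\Big\{\rho+\sigma\Big(\frac{q^2\log N}m\Big)^{1/4},\ \sigma(q^2\log N)^{1/4}\Big\}+\sigma\sqrt{\log N},
\]
up to constants depending only on $b$. Since $\rho^*_m\leq\rho_m$, Theorem \ref{thm:overlap} is also optimal for bounded $L$, up to the power of $\log q$.
\end{rmk}

\begin{proof}
Take $\sigma=1$. Place $T$ disjoint blocks of size $3q\times3q$ in the image, and call the central $q\times q$ square of a block its \textit{tile}. A window meeting a tile stays inside its block. Designate $m$ reference tiles, $m$ blank tiles, and $T'=T-2m\geq T/2$ free tiles. Let $\mu$ be uniform on $\{-a,a\}^{q^2}$, so that $\|\mu\|=qa$. We use two constructions, in which all unspecified pixels are zero.
\begin{itemize}
\item[(a)] $\|\mu\|=\kappa_m$, and every reference tile carries $\mu$.
\item[(b)] $\|\mu\|=\min\{\rho,\kappa_1\}$, and the reference tiles are zero.
\end{itemize}
In both, the free tiles are zero under the hypothesis $H_0$. Under $H_1$, one uniformly chosen free tile carries $\mu$.

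All these images belong to $\mathcal I(m,\rho)$. Indeed, every patch has norm at most $\|\mu\|\leq N$. In (a), a patch meeting a nonzero tile has an exact copy in each reference block, and any other patch equals the blank tiles. In (b), every patch is within $\rho$ of the blank tiles.

The RID between a blank tile and a free tile is $0$ or $\|\mu\|$, according to whether the latter is zero or carries $\mu$. Given a rule, decide for $H_1$ when some free tile is labeled far from a fixed blank tile. This decision can be wrong only if the rule fails at radius $\|\mu\|$. Let $\mathbb P_0,\mathbb P_1$ be the laws of the noisy image under the two hypotheses. It suffices to prove $\chi^2(\mathbb P_1,\mathbb P_0)\leq1$ in both constructions. The total variation distance is then at most $1/2$, so one of the two error probabilities is at least $1/4$.

Let $\mathcal Y$ be the noisy image outside the free tiles, which has the same law under both hypotheses. Let $y_1,\ldots,y_{T'}$ be the noisy free tiles, and let $p(d\mu)$ be the law of $\mu$ given $\mathcal Y$. Then
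\[
\frac{d\mathbb P_1}{d\mathbb P_0}=\frac1{T'}\sum_{l=1}^{T'}X_l,\qquad X_l=\int e^{\langle\mu,y_l\rangle-\|\mu\|^2/2}\,p(d\mu).
\]
Under $\mathbb P_0$ and given $\mathcal Y$, the $X_l$ are independent with mean one. Hence $\chi^2=(\EE e^{\langle\mu,\mu'\rangle}-1)/T'$, where $\mu$ and $\mu'$ are drawn independently from $p$. The coordinates are independent under $p$. In (a), a coordinate has mean $a\tanh(aS)$, where $S$ is the sum of its $m$ reference observations, and $\EE S^2=m+m^2a^2$. In (b), it has mean zero. The sums $S$ of different coordinates are independent, so
\[
\EE e^{\langle\mu,\mu'\rangle}=(\cosh a^2+\theta\sinh a^2)^{q^2},
\]
with $\theta=\EE\tanh^2(aS)\leq\min\{1,ma^2+m^2a^4\}$ in (a), and $\theta=0$ in (b).

We claim that $\cosh a^2+\theta\sinh a^2\leq\exp\min\{a^2,4ma^4\}$. The bound $e^{a^2}$ is clear, and it suffices when $ma^2\geq1$. When $ma^2<1$, we have $\theta\leq2ma^2$, $\cosh a^2\leq1+a^4$ and $\sinh a^2\leq1.2a^2$, so the left side is at most $1+4ma^4$. In (b), the claim holds with $m=1$. By the choice of $\|\mu\|$, we get $\EE e^{\langle\mu,\mu'\rangle}\leq e^{\lambda_0}$ in both cases. Therefore $\chi^2\leq(T/2)^{-1/2}\leq1$.

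For the last statement, use (a) with $a^2=1/q$, so that $\|\mu\|=\sqrt q$, and fix the free tile that carries $\mu$ under $H_1$. The label of this tile and a blank tile does not depend on the reference tiles. The $\chi^2$ divergence between the two laws of this pair is $\cosh(1/q)^{q^2}-1\leq e^{1/2}-1<1$.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

We have determined the minimax radius at which patch neighborhoods can be recovered from one noisy image. This radius depends on how often each patch recurs, and one procedure attains it at every patch. Several questions remain.

First, the results are statistical, and we make no claim of practical performance. The constants are large, and Algorithm \ref{alg} enumerates exponentially many stacks. If only stacks of size at most $\bar m$ are kept, the proof of Theorem \ref{thm:main} is unchanged, with the minimum in $r_i$ restricted to $m\leq\bar m$. The cost is then polynomial in $n$, $q$ and $L$ for fixed $\bar m$. The low-degree bounds of \cite{EGV} suggest that the full rate cannot always be reached in polynomial time.

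Second, Theorem \ref{thm:overlap} loses a power of $\log q$, and it uses overlapping neighbors only when they share a rotation. For $SO(2)$, counting overlapping neighbors with many different rotations would require the geometry of the action, beyond its orthogonality.

Third, the splitting (\ref{eq:copies}) relies on Gaussian noise of known level. We do not know whether the same local resolution is attainable for other noise distributions.

\end{document}
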